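# Calibrating ridge regression for overlapping patient subgroups: the minimax price under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized medicine needs predictions that are accurate for specific kinds of patients, and different kinds of patients favor different tuning parameters. Since the relevant subgroups overlap, they cannot be calibrated one at a time. We determine the cost of serving them all at once in linear regression with an arbitrary fixed design of rank $q$, a regression vector in the row space of the design, and Gaussian noise of known variance $\sigma^2$. Given $N$ subgroups, we show that one estimator matches, in every subgroup, the ridge fit that is best for that subgroup in hindsight. The oracle inequality has leading constant one, holds with high probability, and compares with ridge fits on the full data. For a subgroup $g$ of the observed patients, its remainder has order $\sigma^2\log(2qN)/|g|$. We prove that the minimax price, in the worst case over designs and subgroups, has order $\sigma^2\min\{q,\log(2qN)\}/|g|$. The upper bound follows from an oracle inequality for affine estimators that are each judged by a different quadratic loss. Our estimator comes from a minimax argument: it need not lie on the ridge path, and we do not give an efficient algorithm for it.

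**Keywords:** personalized prediction, tuning parameter calibration, ridge regression, oracle inequalities, aggregation, multi-group learning.

## 1. Introduction

Personalized medicine uses genetic and clinical information to adapt decisions to the patient at hand [12]. The covariates are often numerous and strongly correlated, so predictions are commonly based on regularized estimators such as ridge regression [14]. The amount of regularization is then chosen to make the average error small. This choice can be poor for patients who differ from the bulk of the cohort.

Hellton and Hjort [13] and Huang, Düren, Hellton, and Lederer [15] therefore let the tuning parameter depend on the patient. The ideal formulated in [15] is the point on the tuning path that minimizes the patient's actual prediction error. The guarantee proved there concerns orthonormal designs, and it compares with three times an upper bound on an oracle's error. It leaves open how closely the ideal itself can be approached, particularly for correlated and high-dimensional designs.

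Between the single patient and the whole cohort lie subgroups, such as the carriers of a variant, the patients above some age, or the older carriers. A patient belongs to many subgroups, and these can disagree about the best tuning parameter. We ask for one prediction per patient such that *every* listed subgroup does essentially as well as with its own ideal tuning parameter.

Two lines of work come close to this question. The first is the aggregation of affine estimators [6, 7, 16, 17]. Bellec [1] matches the best of $m$ such estimators up to $O(\sigma^2\log m)$ in total squared error. Bellec and Yang [2] remove the logarithm for the ridge path, and Peng [19] treats convex and linear aggregation. These results concern one loss function, and applying them to overlapping subgroups gives several conflicting predictions for each patient.

The second line is multi-group learning [4, 20, 22], which goes back to prediction with specialists [11]. It handles overlap, but it requires the candidate predictions to be fixed before the outcomes that evaluate them are seen. Ridge fits violate this requirement. Holding out a fraction $\delta$ of the information restores it, but inflates the total variance $v$ of the fit by about $\delta v$ and costs about $\sigma^2\log(N)/\delta$ for the selection. The resulting remainder, of order $\sqrt{v\sigma^2\log N}$, can grow polynomially with the dimension.

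In this paper, we show that under Gaussian noise, overlap and reuse of the data together cost only a logarithm. We prove a sharp oracle inequality for any countable family of affine estimators, each with its own quadratic loss, and extend it to the continuous ridge path. Matching lower bounds then give the worst-case price of personalization. In units of $\sigma^2$ of total squared error, it has order $\log(2q)$ for one subgroup and $\min\{q,\log(2qN)\}$ for $N$ subgroups. When all subsets of patients are listed, it has order $q$, which is also the price of least squares.

Section 2 describes the model, and Section 3 states the oracle inequalities. Section 4 explains the construction and gives the lower bounds. Section 5 specializes the results to subgroups defined by genes, and Section 6 concludes. The proofs are in Appendix A, and Appendix B treats unknown noise.

## 2. Problem Setup

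We observe
$$
y=X\beta^*+u,\qquad u\sim\mathcal N[0,\sigma^2I_n],
$$
where $X\in\mathbb R^{n\times p}$ is a fixed matrix of rank $q\ge1$ with rows $x_1,\dots,x_n$. There is no other condition on $X$, and $p$ may exceed $n$. As in [15], we take $\beta^*$ in the row space of $X$, which is no restriction when predicting for the observed patients. The variance $\sigma^2$ is known except in Appendix B.

The ridge path is
$$
\hat\beta[t]:=(X^\top X+tI_p)^{-1}X^\top y,\qquad t\in[0,\infty],
$$
with $\hat\beta[0]:=X^+y$ and $\hat\beta[\infty]:=0$, where $X^+$ is the pseudoinverse. This path also contains the euclidean distance ridge estimators of [15].

A *subgroup* $g$ is a distribution of covariate vectors $z$ with a finite second moment matrix $\Sigma_g$. Its prediction error and its *leverage* are
$$
\ell_g[\beta]:=\mathbb E_{z\sim g}\bigl(z^\top(\beta-\beta^*)\bigr)^2,
\qquad
\lambda_g:=\|(X^+)^\top\Sigma_gX^+\|_{\mathrm{op}}.
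$$
We discard subgroups with $\lambda_g=0$, whose error vanishes on the row space. The definition covers three cases of interest:

- A set $g$ of observed patients, with the uniform distribution. Then $\lambda_g\le1/|g|$.
- A single patient $z$, observed or new. Then $\sigma^2\lambda_g$ is the variance of the least-squares prediction at $z$.
- A population of future patients with known $\Sigma_g$.

We fix a countable list of subgroups and weights $\pi_g>0$ with $\sum_g\pi_g\le1$. Both may depend on $X$ but not on $y$. The quantity that we want to control is the *regret*
$$
\operatorname{Reg}_g[\beta]:=\ell_g[\beta]-\min_{t\in[0,\infty]}\ell_g\bigl[\hat\beta[t]\bigr].
$$
The minimizing $t$ depends on the subgroup, on $\beta^*$, and on the realized noise. For a single patient, it is the ideal tuning parameter of [15], with the grid replaced by the entire path.

**Example 2.1 (Failure of a common tuning parameter).** Let $X=I_n$ and $\sigma=1$, and let $\beta^*$ equal zero on one half of the patients and one on the other half. Ridge regression multiplies $y$ by $c=1/(1+t)$. As $n\to\infty$, the regrets of the two halves converge in probability to $c^2$ and $2(c-1/2)^2$, uniformly in $c\in[0,1]$. Hence, however $t$ is selected, one half has regret at least $1/12-o_{\mathbb P}(1)$.

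Separate calibration repairs this example, but only because the two subgroups are disjoint.

## 3. Methodology

We first study a more general problem. We observe $w\sim\mathcal N[\theta,\sigma^2I_q]$ with unknown $\theta\in\mathbb R^q$. A *candidate* $h$ consists of a linear target $D_h\theta$ and an affine estimator $a_h+L_hw$ of that target. We assume that
$$
\|D_h\|_{\mathrm{op}}\le1,\qquad\|D_h-L_h\|_{\mathrm{op}}\le1, \tag{3.1}
$$
which can always be arranged by rescaling the candidate. The matrices need not be square or symmetric, and they need not commute. The regret of a vector $b\in\mathbb R^q$ with respect to $h$ is
$$
R_h[b]:=\|D_h(b-\theta)\|_2^2-\|a_h+L_hw-D_h\theta\|_2^2 .
$$

Our starting point is a Bayesian version of the problem, in which an adversary may couple the candidate with both the parameter and the noise. We write $\operatorname{KL}$ for relative entropy.

**Lemma 3.1 (Regret is bounded by information).** *Let $\sigma=1$, and consider finitely many candidates that satisfy (3.1). Let $P$ be a law of $(\theta,H,w)$ under which $\theta$ has finite support, $w-\theta\sim\mathcal N[0,I_q]$, and $\theta$, the candidate $H$, and $w-\theta$ are independent. For every law $Q$ of $(\theta,H,w)$ with $\operatorname{KL}(Q\|P)<\infty$, there is a function $\hat\theta$ of $w$ alone such that*
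$$
\mathbb E_QR_H[\hat\theta(w)]\le448\operatorname{KL}(Q\|P).
$$

The bound does not involve the dimension, although $\hat\theta$ knows neither its competitor nor the loss by which it is judged. Duality turns the lemma into a guarantee that requires no prior.

**Theorem 3.1 (Simultaneous oracle inequality for affine estimators).** *Consider countably many candidates that satisfy (3.1) and weights $\pi_h>0$ with $\sum_h\pi_h\le1$. There is an estimator $\tilde\theta$, depending only on the candidates, the weights, and $\sigma$, such that for all $\theta\in\mathbb R^q$,*
$$
\mathbb E\sum_h\pi_h\exp\left(\frac{R_h[\tilde\theta(w)]}{448\,\sigma^2}\right)\le1 .
$$
*In particular, for every $\alpha\in(0,1)$, it holds with probability at least $1-\alpha$ that*
$$
\|D_h(\tilde\theta-\theta)\|_2^2\le\|a_h+L_hw-D_h\theta\|_2^2+448\,\sigma^2\log\frac1{\pi_h\alpha}\qquad\text{for all }h .
$$

If all $D_h$ equal the identity, this is the aggregation bound of [1] up to the constant. The new feature is that every candidate brings its own loss, and the order of the remainder stays the same.

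For a grid of $m$ ridge tuning parameters, Theorem 3.1 gives the remainder $448\sigma^2\lambda_g\log(m/(\pi_g\alpha))$; see Section 4.1. The next result covers the entire path, with no dependence on the size of $\beta^*$ in the remainder.

**Theorem 3.2 (Oracle tuning for all subgroups).** *There is a universal constant $C$ with the following property. In the setup of Section 2, there is an estimator $\tilde\beta$, depending only on $X$, $\sigma$, the subgroups, and their weights, such that for all $\beta^*$ in the row space of $X$,*
$$
\mathbb E\sup_g\ \frac{\pi_g}{2q}\exp\left(\frac{\operatorname{Reg}_g[\tilde\beta]}{C\sigma^2\lambda_g}\right)\le1. \tag{3.2}
$$
*In particular, for every $\alpha\in(0,1)$, it holds with probability at least $1-\alpha$ that*
$$
\ell_g[\tilde\beta]\le\min_{t\in[0,\infty]}\ell_g\bigl[\hat\beta[t]\bigr]+C\sigma^2\lambda_g\log\frac{2q}{\pi_g\alpha}\qquad\text{for all }g. \tag{3.3}
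$$

Since (3.3) concerns realized errors, it compares $\tilde\beta$ with every data-driven choice of a tuning parameter for $g$, including cross-validation within $g$. Since it holds for all listed subgroups at once, the subgroup of interest can be picked from the list after seeing the data.

## 4. Construction and Optimality

### 4.1. Connection to the ridge path

Let $X=U\operatorname{diag}(d)V^\top$ be a compact singular value decomposition, and set $B:=V\operatorname{diag}(d)^{-1}$. Then $w:=U^\top y\sim\mathcal N[\theta,\sigma^2I_q]$ with $\beta^*=B\theta$, and
$$
\hat\beta[t]=BA_tw,\qquad A_t:=\operatorname{diag}\left(\frac{d_i^2}{d_i^2+t}\right).
$$
The matrix $D_g:=(B^\top\Sigma_gB/\lambda_g)^{1/2}$ has operator norm one, and
$$
\ell_g[Bb]=\lambda_g\|D_g(b-\theta)\|_2^2. \tag{4.1}
$$
Each pair $(g,t)$ is therefore a candidate with target $D_g\theta$ and estimator $D_gA_tw$. It satisfies (3.1) because $0\preceq A_t\preceq I_q$.

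### 4.2. Construction

The estimator in Lemma 3.1 is built in four steps.

- *Step 1:* Add noise to $w$. The information about $H$, integrated over all noise levels, is limited by the relative entropy. Hence there are noise levels at which knowing $H$ barely changes the forecast of $\theta$.
- *Step 2:* At one such level, close to the original one, forecast $\theta$ without using $H$.
- *Step 3:* At a much noisier level, differentiate the forecast. The smoothed Jacobian determines a matrix $J$ for which $D_HJ$ approximates the unknown $L_H$.
- *Step 4:* Use $J$ to extrapolate the forecast back to the original noise level, and average over the added noise.

The last two steps remove the variance inflation of data splitting. They work because $D_HJ$ can be far from $L_H$ only if the candidate is far from its own optimal forecast. In that case, the candidate's excess error pays for the error in the extrapolation.

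Finding a good noise level by averaging is familiar from stochastic localization [9], and combining minimax duality with entropy bounds is familiar from bandit problems [5, 21]. To our knowledge, the extrapolation is new. The estimators in Theorems 3.1 and 3.2 are then obtained by duality and compactness, so these steps are not an algorithm for them.

### 4.3. The minimax price of personalization

We define the price of serving $N$ subgroups as
$$
\Pi[q,N]:=\sup_{X,\,\mathcal G}\ \inf_{\tilde\beta}\ \sup_{\beta^*}\ \mathbb E\max_{g\in\mathcal G}\frac{\operatorname{Reg}_g[\tilde\beta]}{\sigma^2\lambda_g},
$$
where $X$ ranges over designs of rank $q$, and $\mathcal G$ ranges over nonempty lists of at most $N$ subgroups.

**Theorem 4.1 (Minimax price).** *There are universal constants $c,C>0$ such that for all $q,N\ge1$,*
$$
c\min\{q,\log(2qN)\}\le\Pi[q,N]\le C\min\{q,\log(2qN)\}.
$$
*The lower bound already holds for invertible square designs and subgroups of the observed patients.*

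For an invertible design, any vector of predictions for the observed patients has the form $X\tilde\beta$. The lower bound thus applies to all prediction rules, including those that select a tuning parameter for each patient.

For $N=1$, the theorem shows that one subgroup can already cost $\log q$, so the cost-free tuning established in [2] for the whole cohort does not extend to subgroups. For $N$ polynomial in $q$, the further subgroups cost only a constant factor, however they overlap. For $N\ge2^q-1$, no method improves on the order attained by least squares in the worst case.

## 5. Application to subgroups defined by genes

Call a nonempty set of observed patients a *$k$-gene subgroup* if it is defined by a conjunction of $k$ conditions of the form $x_{ij}\le\tau$ or $x_{ij}>\tau$. There are at most $(2np)^k$ such sets. We give each of them weight $(4np)^{-k}/2$, and we give each individual patient weight $1/(2n)$. Theorem 3.2 then yields the following.

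**Corollary 5.1 (Gene-defined subgroups and individuals).** *In the setup of Section 2, there is an estimator $\tilde\beta$ for which the following holds with probability at least $1-\alpha$. For every $k\ge1$ and every $k$-gene subgroup $g$,*
$$
\ell_g[\tilde\beta]\le\min_t\ell_g\bigl[\hat\beta[t]\bigr]+C\sigma^2\,\frac{k\log(4np)+\log(4n/\alpha)}{|g|},
$$
*and for every patient $i$,*
$$
\bigl(x_i^\top(\tilde\beta-\beta^*)\bigr)^2\le\min_t\bigl(x_i^\top(\hat\beta[t]-\beta^*)\bigr)^2+C\sigma^2(XX^+)_{ii}\log\frac{4n^2}{\alpha}.
$$

The whole cohort is a $1$-gene subgroup. Hence all these guarantees together raise the average error above that of the best common tuning parameter by only $O(\sigma^2\log(2np/\alpha)/n)$. No sparsity or eigenvalue condition is needed. Protecting individuals while retaining the average benefit of shrinkage was also the aim of the limited translation rules of Efron and Morris [8] for normal means.

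## 6. Conclusion

Under Gaussian noise, ideal subgroup-specific tuning of ridge regression can be matched in many overlapping subgroups at once. The price is logarithmic in the number of subgroups and in the rank of the design, and this order cannot be improved in the worst case.

The results describe what is statistically possible, and their constants are large. It remains open whether the same guarantee can be attained in polynomial time, or by a rule whose prediction for each patient lies on that patient's ridge path.

## Appendix A. Proofs

By rescaling, we take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or three-way array, that is, the square root of the sum of all squared entries.

### A.1. Proof of Lemma 3.1

Set $\kappa:=\operatorname{KL}(Q\|P)$. Expectations are under $Q$ unless indicated otherwise, and we write $D,L,a$ for $D_H,L_H,a_H$. Since $\kappa<\infty$, we have $\mathbb E|w|^2<\infty$.

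**Adding noise.** Let $(Z_s)_{s\in[0,1]}$ be a standard Brownian bridge in $\mathbb R^q$, independent of $(\theta,H,w)$, and put $Y_s:=sw+Z_s$. Under $P$ and given $\theta$, the process $Y$ is a Brownian motion with drift $\theta$. Define
$$
m_s(x):=\mathbb E_P[\theta\mid Y_s=x],\qquad z_s(x):=\mathbb E_P[w\mid Y_s=x]=x+(1-s)m_s(x).
$$
Since $\theta$ has finite support, $m_s$ and its derivatives are bounded. Moreover, $\nabla m_s(x)=\operatorname{Cov}_P(\theta\mid Y_s=x)\succeq0$.

For $0<s'<s''<1$, we can write
$$
Y_{s'}=\frac{s'}{s''}Y_{s''}+\tau\omega,\qquad\tau^2=\frac{s'(s''-s')}{s''}, \tag{A.1}
$$
where $\omega\sim\mathcal N[0,I_q]$ is independent of $(\theta,H,w,Y_{s''})$. Let $T_{s',s''}f(x):=\mathbb E_\omega f(s'x/s''+\tau\omega)$. For scalar $f$, Gaussian integration by parts gives $T_{s',s''}\nabla f=\mathbb E_\omega[f\omega]/\tau$. Bessel's inequality, applied to each entry of an array-valued $f$, then yields
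$$
|T_{s',s''}\nabla f|^2\le\tau^{-2}\,T_{s',s''}|f|^2. \tag{A.2}
$$

**Bound on the information.** We use the following form of the entropy formula of Föllmer [10]; see also Verdú [24]. Let $\nu$ be a law of $w$ with finite second moment, and let $\nu'$ be a finite mixture of laws $\mathcal N[\theta,I_q]$. Then
$$
\int_0^1\frac{\mathbb E_\nu\bigl|\mathbb E_\nu[w\mid Y_s]-\mathbb E_{\nu'}[w\mid Y_s]\bigr|^2}{(1-s)^2}\,ds=2\operatorname{KL}(\nu\|\nu'). \tag{A.3}
$$
Here $(\mathbb E_\nu[w\mid Y_s]-Y_s)/(1-s)$ is the drift of $Y$ under $\nu$, and Föllmer's formula is the case $\nu'=\mathcal N[0,I_q]$. The general case follows because, by Itô's formula, the log-density of $\nu'$ relative to $\mathcal N[0,I_q]$ at $Y_1$ equals $\int\langle m',dY\rangle-\frac12\int|m'|^2ds$, where $m'$ is the bounded drift under $\nu'$.

Define
$$
\varphi_s:=\frac{\mathbb E[w\mid Y_s,H]-z_s(Y_s)}{1-s},\qquad
\psi_s:=\mathbb E\left[\frac{w-Y_s}{1-s}-\theta\,\middle|\,Y_s,H\right].
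$$
Equivalently,
$$
\mathbb E[w\mid Y_s,H]=z_s(Y_s)+(1-s)\varphi_s,\qquad
\mathbb E[\theta\mid Y_s,H]=m_s(Y_s)+\varphi_s-\psi_s. \tag{A.4}
$$
Apply (A.3) with $\nu=Q_{w\mid H}$ and $\nu'=P_w$. The chain rule for relative entropy gives $\int_0^1\mathbb E|\varphi_s|^2ds\le2\kappa$. Next, apply it with $\nu=Q_{w\mid\theta,H}$ and $\nu'=\mathcal N[\theta,I_q]$. Together with Jensen's inequality, this gives $\int_0^1\mathbb E|\psi_s|^2ds\le2\kappa$. Therefore, $\varepsilon(s):=\mathbb E(|\varphi_s|+|\psi_s|)^2$ satisfies $\int_0^1\varepsilon\le8\kappa$.

Choose $s_0\in[1/4,1/2]$ and $s_2\in[27/28,1)$ at which $\varepsilon$ is at most its average over the respective interval. Then
$$
\varepsilon(s_0)+2\varepsilon(s_2)\le4\int_{1/4}^{1/2}\varepsilon+56\int_{27/28}^1\varepsilon\le448\kappa. \tag{A.5}
$$
We also set $s_1:=3/4$.

**The candidate's predictable error.** Let
$$
r:=a+Lw-D\theta,\qquad r_s:=\mathbb E[r\mid Y_s,H],\qquad c(s):=\mathbb E|r_s|^2.
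$$
By (A.1), $Y_{s_0}$ is a function of $Y_{s_2}$ and independent noise, so $c(s_0)\le c(s_2)$.

Define $F_s(x):=a+Lz_s(x)-Dm_s(x)$. By (A.4),
$$
F_s(Y_s)-r_s=\bigl(D-(1-s)L\bigr)\varphi_s-D\psi_s. \tag{A.6}
$$
The matrix $D-(1-s)L=sD+(1-s)(D-L)$ is a contraction by (3.1). Hence
$$
\mathbb E|F_{s_0}(Y_{s_0})|^2\le2c(s_2)+2\varepsilon(s_0). \tag{A.7}
$$

**Recovering the candidate's matrix.** Define the matrix-valued functions
$$
\bar C:=T_{s_0,s_1}\nabla m_{s_0},\qquad
J_1:=\bar C\bigl(I+(1-s_0)\bar C\bigr)^{-1},\qquad
J:=T_{s_1,s_2}J_1.
$$
They do not depend on $H$, and they are smooth with bounded derivatives. Since $\bar C\succeq0$ and $s_0\le1/2$, we have $0\preceq J\preceq2I$.

Differentiating $F_{s_0}$ gives $\nabla F_{s_0}=L(I+(1-s_0)\nabla m_{s_0})-D\nabla m_{s_0}$. Consequently,
$$
L-DJ_1=(T_{s_0,s_1}\nabla F_{s_0})\bigl(I+(1-s_0)\bar C\bigr)^{-1}.
$$
The last factor is a contraction, and $s_0(s_1-s_0)/s_1\ge1/6$. Thus (A.2) and (A.7) imply
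$$
\Lambda:=\mathbb E|L-DJ_1(Y_{s_1})|^2\le12c(s_2)+12\varepsilon(s_0). \tag{A.8}
$$

From now on, let $s:=s_2$ and $\delta:=1-s$, and evaluate functions at $Y_s$. Put $M:=L-DJ=T_{s_1,s}(L-DJ_1)$. Jensen's inequality, the identity $\nabla T_{s_1,s}=(s_1/s)T_{s_1,s}\nabla$, and (A.2) give
$$
\mathbb E|M|^2\le\Lambda,\qquad\mathbb E|\nabla M|^2\le\frac{s_1}{s(s-s_1)}\Lambda. \tag{A.9}
$$

We now use the second-order Stein identity [3]. If $Z\sim\mathcal N[0,vI_q]$ and $f$ is a bounded smooth vector field with bounded derivative, then $\langle f(Z),Z\rangle-v\operatorname{div}f(Z)$ has mean zero and second moment $v\mathbb E|f|^2+v^2\mathbb E\operatorname{tr}[(\nabla f)^2]$. Define
$$
\Xi:=M(Y_s/s-w)-\delta\operatorname{div}M,
$$
where the first term is a matrix-vector product and the divergence is taken row by row. We have $Y_s/s-w=Z_s/s$ with $Z_s\sim\mathcal N[0,s\delta I_q]$. Apply the identity to each row of $M$, conditionally on $(\theta,H,w)$, and use $\operatorname{tr}[(\nabla f)^2]\le|\nabla f|^2$ and (A.9). This yields $\mathbb E[\Xi\mid\theta,H,w]=0$ and
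$$
\mathbb E|\Xi|^2\le\frac\delta s\left(1+\frac{\delta s_1}{s-s_1}\right)\Lambda\le\frac1{27}\cdot\frac98\,\Lambda=\frac\Lambda{24}. \tag{A.10}
$$

**Bound on the regret.** Define
$$
\hat\theta(w):=\mathbb E\bigl[m_s+J\cdot(w-z_s)\,\big|\,w\bigr],
$$
which is an average over the bridge only. Let
$$
G:=F_s+M\cdot(w-z_s)+\Xi=F_s+M\cdot(Y_s/s-z_s)-\delta\operatorname{div}M.
$$
The first expression shows that $\Delta:=a+Lw-D\hat\theta(w)$ equals $\mathbb E[G\mid\theta,H,w]$. The second shows that $G$ is a function of $(Y_s,H)$. Since $R_H[\hat\theta]=|\Delta|^2-2\langle\Delta,r\rangle$ and $r$ is a function of $(\theta,H,w)$, we obtain
$$
\mathbb ER_H[\hat\theta]\le\mathbb E|G|^2-2\mathbb E\langle G,r\rangle=\mathbb E|G-r_s|^2-c(s).
$$

Now take the conditional expectation of the first expression for $G$ given $(Y_s,H)$. By (A.4) and (A.6),
$$
G-r_s=D\bigl((I-\delta J)\varphi_s-\psi_s\bigr)+\mathbb E[\Xi\mid Y_s,H].
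$$
Both $D$ and $I-\delta J$ are contractions. Using (A.10), (A.8), and (A.5) in turn, we conclude that
$$
\mathbb ER_H[\hat\theta]\le2\varepsilon(s)+\frac\Lambda{12}-c(s)\le2\varepsilon(s)+\varepsilon(s_0)\le448\kappa.\qquad\square
$$

### A.2. Proof of Theorem 3.1

Let $S\subseteq\mathbb R^q$ be the span of the rows of all $D_h$. Call a finite set $\mathcal H$ of candidates *spanning* if their rows span $S$. For such a set and an $S$-valued estimator $b$, let
$$
\Psi_{\theta,\mathcal H}(b):=\mathbb E_\theta\sum_{h\in\mathcal H}\pi_h\,e^{R_h[b(w)]/448}.
$$
This functional is convex in $b$. It is finite at $b=0$ because $R_h[0]\le|\theta|^2$.

**A fixed prior.** Let $\mu$ be a finitely supported prior. We claim that $\sum_\theta\mu(\theta)\Psi_{\theta,\mathcal H}(b^*)\le1$ for some $b^*$. By increasing the weights, we may assume that they sum to one on $\mathcal H$. Let $P$ be the law under which $\theta\sim\mu$, $H\sim\pi$, and $w-\theta\sim\mathcal N[0,I_q]$ are independent.

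For each $w$, the function $b\mapsto\mathbb E_P[e^{R_H[b]/448}\mid w]$ is smooth, strictly convex, and coercive on $S$. Its minimizer $b^*(w)$ is therefore unique and continuous in $w$. Define
$$
v:=\mathbb E_P\,e^{R_H[b^*(w)]/448},\qquad\frac{dQ}{dP}:=\frac{e^{R_H[b^*(w)]/448}}v.
$$
All gradients $\nabla R_h$ lie in $S$, so the first-order condition reads $\mathbb E_Q[\nabla R_H[b^*(w)]\mid w]=0$. By convexity, $b^*(w)$ minimizes $\mathbb E_Q[R_H[b]\mid w]$ over $b\in\mathbb R^q$.

Comparison with $b=0$ shows that $v<\infty$, that $dQ_w/dP_w$ is bounded, and that $\mathbb E_Q[R_H[b^*]\mid w]$ is bounded above. Also, $R_H[b^*]\ge-|a_H+L_Hw-D_H\theta|^2$. Hence $R_H[b^*]$ is $Q$-integrable, and $\operatorname{KL}(Q\|P)<\infty$. Lemma 3.1 and the optimality of $b^*$ now give
$$
\log v=\frac{\mathbb E_QR_H[b^*]}{448}-\operatorname{KL}(Q\|P)\le0,
$$
which proves the claim.

**Finitely many parameters.** Let $\Theta\subset\mathbb R^q$ be finite, and let $\eta>0$. Suppose that no estimator satisfies $\Psi_{\theta,\mathcal H}<1+\eta$ for all $\theta\in\Theta$. Convexity and separation in $\mathbb R^\Theta$ then give a prior $\mu$ on $\Theta$ such that $\sum_\theta\mu(\theta)\Psi_{\theta,\mathcal H}(b)\ge1+\eta$ whenever all $\Psi_{\theta,\mathcal H}(b)$ are finite.

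Apply the claim to the prior $(1-\eta')\mu+\eta'\operatorname{Unif}(\Theta)$. The resulting estimator has finite values, and their $\mu$-average is at most $1/(1-\eta')$. For small $\eta'$, this is a contradiction.

**All parameters.** In the Hilbert space $L^2(\mathcal N[0,I_q];S)$, consider the sets
$$
\{b:\Psi_{\theta,\mathcal H}(b)\le1+\eta\ \text{ for all }\theta\in\Theta\},
$$
where $\Theta$ is finite and contains $0$, $\mathcal H$ is spanning, and $\eta>0$. These sets are convex, and they are closed by Fatou's lemma. The constraint at $\theta=0$ bounds $\mathbb E_0|D_hb|^2$ for every $h\in\mathcal H$ by Jensen's inequality, so the sets are also bounded and thus weakly compact.

By the previous step, they have the finite intersection property. Any element $\tilde\theta$ of their intersection satisfies the exponential bound, by monotone convergence. Markov's inequality gives the probability bound. $\square$

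### A.3. Proof of Theorem 3.2

We use the notation of Section 4.1 and put $\xi:=w-\theta$. By (4.1), it suffices to control
$$
\bar R_g[b]:=|D_g(b-\theta)|^2-\min_t|D_g(A_tw-\theta)|^2
$$
and then set $\tilde\beta:=B\tilde\theta$. We apply Theorem 3.1 to grids that are built from an independent pilot observation.

**Splitting the observation.** As in [18], draw an independent $\omega\sim\mathcal N[0,I_q]$. Then $w^\pm:=w\pm\omega$ are independent with law $\mathcal N[\theta,2I_q]$. Let $w^\circ$ be a nearest point to $w^+$ in the lattice $q^{-1}\mathbb Z^q$, so that $|w^\circ-w^+|\le1/(2\sqrt q)$. We condition on $w^\circ$. Since it takes countably many values, this raises no question of measurability.

**The grids.** Let $\Gamma_g(t):=D_g(I-A_t)w^\circ$. For an integer $\rho\ge1$, let $\mathcal T_{g,\rho}$ be the set of $t\in[0,\infty]$ at which a diagonal entry of $A_t$ or a nonconstant coordinate of $\Gamma_g$ takes a value in $q^{-1}\mathbb Z\cap[-\rho,\rho]$. This set contains $0$.

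A diagonal entry of $A_t$ takes each value at most once. A nonconstant coordinate of $\Gamma_g$ is a rational function of degree at most $q$, so it takes each value at most $q$ times. Therefore,
$$
|\mathcal T_{g,\rho}|\le(q+q^2)(2\rho q+1)\le6q^3\rho.
$$

For each $g$, $\rho$, and $t'\in\mathcal T_{g,\rho}$, consider the candidate with target $D_g\theta$, estimator $D_gA_{t'}(w^\circ+w^-)/2$, and weight $\pi_g/(12q^3\rho^3)$. These estimators are affine in $w^-$ and satisfy (3.1), and the weights sum to less than one. Theorem 3.1, with variance $2$, provides an estimator $b=b(w^\circ,w^-)$ such that
$$
\mathcal E:=\sum_h\pi_he^{R_h[b]/896}\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\le1.
$$

**Approximating the oracle.** Put $\zeta:=2+(|\xi|+|\omega|)/\sqrt q$. Fix $g$, and let $t$ attain the minimum in $\bar R_g$. Comparison with $A_0=I$ gives $|D_g(A_tw-\theta)|\le|\xi|$, and hence $|\Gamma_g(t)|\le2|\xi|+|\omega|+1/2$. Let $\rho$ be the ceiling of this bound, so that $\rho\le2\sqrt q\,\zeta$.

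Let $t'$ be the largest element of $\mathcal T_{g,\rho}$ with $t'\le t$. None of the functions defining the grid hits a grid level on $(t',t]$, so each changes by at most $1/q$ between $t'$ and $t$. Thus $|\Gamma_g(t)-\Gamma_g(t')|\le q^{-1/2}$ and $\|A_t-A_{t'}\|_{\mathrm{op}}\le1/q$.

The estimator of the candidate $h=(g,\rho,t')$ differs from $D_gA_tw$ by
$$
\tfrac12D_gA_{t'}(w^\circ-w^+)+\bigl(\Gamma_g(t)-\Gamma_g(t')\bigr)+D_g(A_{t'}-A_t)(w-w^\circ).
$$
The norm of this vector is at most $\frac54q^{-1/2}+(|\omega|+\frac12)/q\le\zeta/\sqrt q$. The candidate's squared error therefore exceeds the oracle's by at most $2|\xi|\zeta/\sqrt q+\zeta^2/q\le3\zeta^2$. It follows that
$$
\sup_g\pi_g\,e^{\bar R_g[b]/896}\le96\,q^{9/2}\zeta^3e^{3\zeta^2/896}\,\mathcal E.
$$

We have $\zeta^2\le12+3(|\xi|^2+|\omega|^2)/q$ and $\mathbb Ee^{|\xi|^2/(4q)}\le\sqrt2$, so $\mathbb E[\zeta^3e^{3\zeta^2/896}]$ is bounded by a universal constant. Taking square roots and applying the Cauchy–Schwarz inequality gives
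$$
\mathbb E\sup_g\sqrt{\pi_g}\,e^{\bar R_g[b]/1792}\le(2q)^K \tag{A.11}
$$
for a universal $K\ge1$.

**Removing the randomization.** The estimator $b$ takes values in the span of the rows of the $D_g$, so it is integrable by (A.11). Set $\tilde\theta:=\mathbb E[b\mid w]$, an average over $\omega$. For fixed $w$, the integrand in (A.11) is convex in $b$, so (A.11) also holds for $\tilde\theta$.

Finally, apply Jensen's inequality with the power $1/K$ and use $\pi_g\le\pi_g^{1/(2K)}$. This gives (3.2) with $C=1792K$, and (3.3) follows by Markov's inequality. $\square$

### A.4. Proof of Theorem 4.1

**Upper bound.** Inequality (3.2) with uniform weights and Jensen's inequality give $\Pi[q,N]\le C\log(2qN)$. Least squares satisfies $\operatorname{Reg}_g[\hat\beta[0]]/\lambda_g\le|\xi|^2$, which gives $\Pi[q,N]\le q$.

For the lower bounds, let $n=p=q$, and work with $\theta:=X\beta^*$ and an arbitrary estimator $\tilde\theta$. For a set $g$ of patients, $\lambda_g=1/|g|$. It suffices to find $\theta$ and a listed $g$ for which
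$$
\mathcal R_g(\theta):=\mathbb E\sum_{i\in g}(\tilde\theta_i-\theta_i)^2-\min_t\mathbb E\sum_{i\in g}\bigl(x_i^\top\hat\beta[t]-\theta_i\bigr)^2
$$
is large, because $\mathcal R_g(\theta)\le\mathbb E\operatorname{Reg}_g/\lambda_g$.

**The price of many subgroups.** Let $X=I_q$ and $k:=\min\{q,\lfloor\log_2(N+1)\rfloor\}$, and list all nonempty subsets of $\{1,\dots,k\}$. Draw a subset $g$ of $\{1,\dots,k\}$ uniformly, and let $g'$ be its complement in that set. Draw $\theta_i\sim\mathcal N[0,1]$ independently for $i\in g$, and set all other coordinates to zero.

The choice $t=1$ has average risk $|g|/2$ on $g$, and $t=\infty$ has risk zero on $g'$. The two oracle risks thus sum to at most $k/4$ on average. On the other hand, the Bayes risk for each $\theta_i$ with $i\le k$ is $1/4+c_0$, where
$$
c_0:=\tfrac14\mathbb E\bigl[y_1^2\operatorname{Var}(\mathbf 1\{1\in g\}\mid y_1)\bigr]>0
$$
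is universal. With $\mathcal R_\emptyset:=0$, the average of $\mathcal R_g+\mathcal R_{g'}$ is therefore at least $c_0k$. Hence $\Pi[q,N]\ge c_0k/2$.

**The price of one subgroup.** We arrange that the ridge path, restricted to one subgroup, passes near many well-separated points. The standard argument for aggregation [23] then applies.

Let $q\ge32$, $m:=\lfloor q/2\rfloor$, $a^2:=(\log m)/4$, and $g:=\{1,\dots,m\}$. Write $e_1,\dots,e_q$ for the standard basis, and put $e_0:=0$. For small $\epsilon>0$ and $i,j\le m$, define
$$
v_j:=e_{m+j}+\epsilon(e_j-e_{j-1}),\qquad\theta^{(i)}:=ae_i+\frac a\epsilon\sum_{l=1}^me_{m+l}.
$$
Let $P_j$ be the orthogonal projection onto the span of $v_1,\dots,v_j$. As $\epsilon\to0$, the Gram matrix of these vectors is $I+O(\epsilon^2)$, and $\langle v_l,\theta^{(i)}\rangle=a/\epsilon+O(\epsilon)$. Therefore,
$$
P_j\theta^{(i)}=\sum_{l\le j}\bigl(a/\epsilon+O(\epsilon)\bigr)v_l.
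$$
On the coordinates in $g$, this sum telescopes to $ae_j+O(\epsilon^2)$. The rows of $P_j$ indexed by $g$ are $O(\epsilon)$. Thus, under $\theta^{(i)}$, the risk of $P_iy$ on $g$ tends to zero with $\epsilon$.

Choose an orthonormal basis whose first $j$ vectors span $v_1,\dots,v_j$ for each $j\le m$. Let $X$ be the symmetric matrix with these eigenvectors and the eigenvalues $\eta,\eta^2,\dots,\eta^q$. At $t=\eta^{2j+1}$, the ridge smoother $X(X^\top X+tI)^{-1}X^\top$ converges to $P_j$ as $\eta\to0$. We can therefore fix $\epsilon$ and then $\eta$ such that the oracle risk on $g$ is at most $(\log m)/32$ under every $\theta^{(i)}$.

The laws of $y$ under the $\theta^{(i)}$ have pairwise relative entropy $a^2$. By Fano's inequality, any test for $i$ errs with average probability at least $1-(a^2+\log2)/\log m\ge1/2$. The $\theta^{(i)}$ are at mutual distance $a\sqrt2$ on $g$, so $\tilde\theta$ has risk at least $a^2/4=(\log m)/16$ on $g$ under one of them. Hence $\Pi[q,N]\ge(\log m)/32$.

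Since $\min\{q,\log(2qN)\}\le\min\{q,\log(2N)\}+\log q$, the two lower bounds together prove the theorem. For $q<32$, the first one suffices. $\square$

## Appendix B. Beyond Known Noise

The exponential form of (3.2) gives bounds in expectation when the noise law is misspecified or its variance is estimated. Consider $N$ subgroups with equal weights. Let $\tilde\beta_1$ be the estimator of Appendix A.3 for unit variance, and put $\tilde\beta_\tau(y):=\tau\tilde\beta_1(y/\tau)$.

**Corollary B.1 (Unknown noise).**

*(i) If $U^\top u$ has an arbitrary law $\nu$, then for every $\tau>0$,*
$$
\mathbb E\max_g\frac{\operatorname{Reg}_g[\tilde\beta_\tau]}{\lambda_g}\le C\tau^2\Bigl(\log(2qN)+\operatorname{KL}\bigl(\nu\,\|\,\mathcal N[0,\tau^2I_q]\bigr)\Bigr).
$$

*(ii) If the noise is Gaussian with unknown variance $\sigma^2$ and $q<n$, then $\hat\sigma^2:=|y-UU^\top y|^2/(n-q)$ satisfies*
$$
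\mathbb E\max_g\frac{\operatorname{Reg}_g[\tilde\beta_{\hat\sigma}]}{\lambda_g}\le C\sigma^2\left(\log(2qN)+\frac q{n-q}\right).
$$

*Proof.* The regrets depend on the noise only through $U^\top u$. Part (i) thus follows from (3.2) and the variational inequality $\mathbb E_\nu f\le\operatorname{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f$.

For part (ii), $\hat\sigma$ is independent of $U^\top y$, so we may apply (i) conditionally on $\hat\sigma$. With $v:=\hat\sigma^2/\sigma^2$, the relative entropy equals $\frac q2(1/v-1+\log v)$. Since $v\log v\le v(v-1)$, its product with $v$ is at most $\frac q2(v-1)^2$. It remains to note that $\mathbb Ev=1$ and $\mathbb E(v-1)^2=2/(n-q)$. $\square$
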